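# An Elementary Proof of the Limit Theorem for Dynamical Correlation Under an Inverse Moment Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamical correlation is the expected cosine of the angle between two centered random curves. The main theorem of Dubin and Müller (2005) states that its estimate from pre-smoothed data is asymptotically normal when the mean functions are constant or known, and root-$n$ consistent otherwise. We derive both conclusions from the triangle inequality, Markov's inequality and the scalar central limit theorem, with no uniform convergence theory for smoothers. The proof uses part of the original regularity conditions and one further assumption: the reciprocal norms of the centered curves have finite expectation. Some such assumption is unavoidable, because the theorem as originally stated is false. Indeed, for every bounded distribution of the norm that violates our assumption, we construct a model that meets the original conditions and in which both conclusions fail. Under the assumptions of our proof, no restriction on the value of the correlation is needed, and a normal limit also holds when the means are estimated.

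KEY WORDS: Central limit theorem; Curve data; Inverse moment; Pre-smoothing; Spatial sign.

## 1. INTRODUCTION

When several time courses are recorded for each subject, one often wants a single number that describes how two of them move together. Functional canonical correlation provides such a number but requires regularization (Leurgans, Moyeed, and Silverman, 1993). Dubin and Müller (2005), henceforth DM, proposed instead to center and normalize each curve and to average the resulting inner products over subjects. Wang, Chiou, and Müller (2016) review this *dynamical correlation* and related measures.

Large sample inference for dynamical correlation rests on Theorem 2 of DM. The only earlier proof known to us is the original one. It adapts Lemma 5.2 of Müller and Stadtmüller (1987), with an exponential inequality and the Borel-Cantelli lemma, to bound the smoothing error uniformly over subjects and times. This bound is then transferred to the individual correlations. The conclusion for unknown mean functions is stated without a separate argument.

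The transfer treats normalization as a Lipschitz operation. That is legitimate if the norms of the centered curves are bounded away from zero, but the conditions of DM impose no such bound. The difficulty is familiar for spatial sign covariances with estimated location. Dürre, Vogel, and Tyler (2014) in finite dimensions, and Boente, Rodriguez, and Sued (2019) for fully observed curves, obtain consistency under an inverse moment of order 1 and asymptotic normality under one of order 3/2. From the consistency proof of Dürre *et al.* we borrow the idea of bounding the error by the size of the perturbation times an average of reciprocal norms. That pre-smoothing is negligible under dense sampling is also a known principle (Hall, Müller, and Wang, 2006; Zhang and Chen, 2007).

Our aim is a short and complete proof. The simplification is that only $L^2$ errors matter, and that the bandwidth condition of DM is strong enough to let us bound the largest of $n$ squared noise terms by their sum. A variance calculation then replaces the whole uniform convergence argument.

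We add one hypothesis to those of DM, the inverse moment condition (2) below. It is weaker than the lower bound that their argument uses tacitly. We show by counterexample that it cannot be omitted, and that for bounded norms no weaker condition on the distribution of each norm will do. The counterexamples play no part in the proof of the limit theorem.

Section 2 fixes notation, and Section 3 states the limit theorem. Section 4 treats the need for the added condition and the limit law with estimated means. Section 5 contains closing comments. Regularity conditions and proofs are in the Appendix, where Section A.2 gives the entire proof of the limit theorem.

## 2. DEFINING DYNAMICAL CORRELATION AND AMPLITUDE

Let $w\ge 0$ be a weight function on the observation interval with $\int w(t)dt=1$. Write $\langle f,g\rangle=\int f(t)g(t)w(t)dt$ and $\|f\|=\langle f,f\rangle^{1/2}$. A subject contributes random curves $f_1,\dots,f_p\in L^2(dw)$ with $E\|f_k\|^2<\infty$. The map $\Pi f=f-\langle f,1\rangle$ removes the time average. It is an orthogonal projection, so $\|\Pi f\|\le\|f\|$. Put

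$$\mu_k=E(\Pi f_k),\qquad X_k=\Pi f_k-\mu_k,\qquad R_k=\|X_k\|.$$

Thus $X_k$ is the dynamic random part in the model of DM, and we call $R_k$ its *amplitude*. Since $\langle\mu_k,1\rangle=0$, a constant $\mu_k$ equals zero and is therefore known.

Let $u(x)=x/\|x\|$, with $u(0)=0$, and let $c(x,y)=\langle u(x),u(y)\rangle$. The standardized curves of DM are $f_k^*=u(X_k)$. Their definition presupposes $R_k>0$ almost surely, which we assume throughout. The dynamical correlation and the associated variance are

$$\rho_{k,l}=E\,c(X_k,X_l),\qquad \delta_{k,l}^2=\operatorname{var}c(X_k,X_l).\tag{1}$$

A curve of small amplitude counts in (1) as much as any other, yet a small error can reverse its direction. To limit the frequency of such curves we require

$$E(1/R_k)<\infty,\qquad E(1/R_l)<\infty.\tag{2}$$

This holds if the amplitudes are bounded away from zero. It also holds if each of $X_k$ and $X_l$ has two coefficients in an orthonormal basis with a bounded joint density, because $1/|z|$ is locally integrable in the plane. In particular, Gaussian curves whose dynamic parts have rank at least two satisfy (2).

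## 3. ESTIMATION AND THE LIMIT THEOREM

Consider $n$ independent and identically distributed subjects, with curves $f_{i,k}$, dynamic parts $X_{i,k}$ and amplitudes $R_{i,k}$. Each curve is measured with error at $N$ or more fixed times. It is reconstructed by a linear smoother with bandwidth $h$ and nonrandom weights:

$$Y_{ikj}=f_{i,k}(t_{ikj})+e_{ikj},\qquad f^S_{i,k}(t)=\sum_jW_{ikj}(t)Y_{ikj}.$$

Both $N$ and $h$ depend on $n$. The estimate of DM is

$$\hat\rho^S_{k,l}=\frac1n\sum_{i=1}^nc(\hat X_{i,k},\hat X_{i,l}),\qquad \hat X_{i,k}=\Pi f^S_{i,k}-m_k.\tag{3}$$

If $\mu_k$ is constant or known, then $m_k=\mu_k$, as in the proof of DM. Otherwise $m_k=n^{-1}\sum_i\Pi f^S_{i,k}$, which gives their formula (7).

**Theorem 1.** *Assume (2) and the regularity conditions (A1)-(A4) of the Appendix.*

*(a) If the mean functions are constant or known, then*
$$n^{1/2}(\hat\rho^S_{k,l}-\rho_{k,l})\longrightarrow N(0,\delta_{k,l}^2)$$
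*in distribution as $n\to\infty$.*

*(b) If one or both mean functions are estimated, then $n^{1/2}|\hat\rho^S_{k,l}-\rho_{k,l}|=O_p(1)$.*

These are the two conclusions of Theorem 2 of DM, and (A1)-(A4) follow from their conditions. We read $N(0,0)$ as the point mass at zero.

The original restriction $0<|\rho_{k,l}|<1$ is not needed. This matters for testing $\rho_{k,l}=0$, where the limit need not be degenerate. For example, if $X_k$ and $X_l$ are one fixed curve multiplied by independent symmetric signs, then $\rho_{k,l}=0$ and $\delta_{k,l}^2=1$.

## 4. EXTENSIONS CONCERNING SMALL AMPLITUDES AND ESTIMATED MEANS

### 4.1 The need for an inverse moment

Without (2), each case of the original statement can fail.

**Theorem 2.** *In each of the following cases there is a bivariate model that satisfies the regularity conditions of DM, has $\rho_{1,2}=1/2$ and $R_2\ge1$, and behaves as stated.*

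*(a) The means are constant, $P(R_1\le r)=r^{1/4}$ for $0\le r\le1$, and $n^{1/2}(\hat\rho^S_{1,2}-\rho_{1,2})\to-\infty$ in probability.*

*(b) The means are not constant, and $R_1$ has any prescribed distribution that is positive and bounded with $E(1/R_1)=\infty$. The sequence $n^{1/2}(\hat\rho^S_{1,2}-\rho_{1,2})$ is not bounded in probability, whether the means are known or estimated.*

### 4.2 The limit law with estimated means

One further Taylor expansion turns Theorem 1(b) into a distributional result. Define

$$G_k=\frac{u(X_l)-c(X_k,X_l)u(X_k)}{R_k},\qquad \gamma_k=EG_k,$$

and define $G_l,\gamma_l$ by exchanging $k$ and $l$. Since $\|G_k\|\le1/R_k$, these expectations exist under (2).

**Theorem 3.** *Assume (2) and (A1)-(A4), and let both mean functions be estimated. Then $n^{1/2}(\hat\rho^S_{k,l}-\rho_{k,l})$ converges in distribution to a centered normal law with variance*
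$$\operatorname{var}\{c(X_k,X_l)-\langle\gamma_k,X_k\rangle-\langle\gamma_l,X_l\rangle\}.$$

This variance can differ from $\delta^2_{k,l}$ even when the true means are constant. In the model of Section A.3 with zero means and $R\equiv1$, one finds $\gamma_1=-\psi/12$, $\gamma_2=0$, and variance $\delta_{1,2}^2-1/96$. The convention $m_k=\mu_k$ in Theorem 1(a) is therefore essential.

## 5. DISCUSSION

The proof of Theorem 1 reduces to one inequality, (A.3). It bounds the effect of smoothing and centering by the largest $L^2$ error in a curve times an average of reciprocal amplitudes. Known and estimated means differ only in the size of the first factor, and the measurement errors need only two moments.

Condition (2) concerns the rate of convergence, and consistency holds without it (Remark 1 in the Appendix). Theorem 2 shows that (2) is sharp as a requirement on the distribution of a bounded amplitude. We do not claim that it is necessary in every individual model. Additional structure, such as symmetry, may permit a normal limit when (2) fails. A dynamic part consisting of a single Gaussian random slope is one case that our results leave open.

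## APPENDIX

### A.1. Regularity conditions.

Split the smoothing error as $f^S_{i,k}-f_{i,k}=B_{i,k}+Z_{i,k}$, where

$$B_{i,k}=\sum_jW_{ikj}f_{i,k}(t_{ikj})-f_{i,k},\qquad Z_{i,k}=\sum_jW_{ikj}e_{ikj}.$$

Maxima are taken over $i\le n$ and $k\le p$, with $p$ fixed.

(A1) The errors have mean zero and variance $\sigma_e^2<\infty$, and are uncorrelated within each curve.

(A2) $\max_{i,k}\|B_{i,k}\|=O_p(h^2)$.

(A3) $\max_{i,k}\sum_j\|W_{ikj}\|^2=O\{\log N/(Nh)\}$.

(A4) $n\{\log N/(Nh)\}^{1/2}\to0$ and $n^{1/2}h^2\to0$.

These conditions ask no more than Appendix A.3 of DM. Their errors are i.i.d., which gives (A1). They assume a uniform bias expansion with leading term $Ch^2f''(t)$, and their (C1) includes $\sup_{i,k,t}|f''_{i,k}(t)|=O_p(1)$. Together these give (A2). Condition (A4) is their (C3).

Condition (A3) is the usual variance bound for a smoother, relaxed by a logarithm. It replaces the weight conditions that DM take from Müller and Stadtmüller (1987). Those conditions make $Z_{i,k}(t)$ uniformly of order $\{\log N/(Nh)\}^{1/2}$ for every admissible error law. For standard normal errors $Z_{i,k}(t)$ is $N(0,\sum_jW_{ikj}(t)^2)$, so any such weights satisfy (A3). This observation serves only to compare hypotheses.

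For the usual smoothers one can check (A2) and (A3) directly. Local linear weights on a regular design reproduce linear functions, vanish for $|t_j-t|>h$, and satisfy $\sum_j|W_j(t)|\le C$ and $\max_j|W_j(t)|\le C/(Nh)$ (Tsybakov, 2009, Section 1.6). Hence $\sum_jW_j(t)^2\le C^2/(Nh)$, and Taylor's formula bounds the bias by $Ch^2\sup|f''|/2$.

### A.2. Proof of Theorem 1.

*Errors in the curves.* Bounding a maximum by a sum and using (A1), (A3) and (A4), we have

$$E\max_{i,k}\|Z_{i,k}\|^2\le\sigma_e^2\sum_{i,k,j}\|W_{ikj}\|^2=O\Big(\frac{n\log N}{Nh}\Big)=o(n^{-1}).$$

By Markov's inequality, (A2) and (A4), it follows that $\Delta_n=\max_{i,k}\|f^S_{i,k}-f_{i,k}\|=o_p(n^{-1/2})$.

Now $\hat X_{i,k}-X_{i,k}=\Pi(f^S_{i,k}-f_{i,k})-(m_k-\mu_k)$. For a known mean the last term vanishes. For an estimated mean, $m_k-\mu_k$ lies within $\Delta_n$ of $\bar X_k=n^{-1}\sum_iX_{i,k}$, and $E\|\bar X_k\|^2=E\|X_k\|^2/n$. Therefore

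$$D_n=\max_{i,k}\|\hat X_{i,k}-X_{i,k}\|=\begin{cases}o_p(n^{-1/2})&\text{in case (a)},\\ O_p(n^{-1/2})&\text{in case (b)}.\end{cases}\tag{A.1}$$

*Errors in the cosines.* For $x\ne0$ and any $y$, we have $\|x\|\{u(y)-u(x)\}=(y-x)+(\|x\|-\|y\|)u(y)$. The triangle inequality gives the classical bound

$$\|u(y)-u(x)\|\le2\|y-x\|/\|x\|\tag{A.2}$$

(Massera and Schäffer, 1958; see also Dunkl and Williams, 1964). Put $c_i=c(X_{i,k},X_{i,l})$ and $L_i=1/R_{i,k}+1/R_{i,l}$, with averages $\bar c$ and $\bar L$. Changing one argument of $c$ at a time and using $\|u\|\le1$, we obtain

$$|\hat\rho^S_{k,l}-\bar c|\le\frac2n\sum_{i=1}^n\Big(\frac{\|\hat X_{i,k}-X_{i,k}\|}{R_{i,k}}+\frac{\|\hat X_{i,l}-X_{i,l}\|}{R_{i,l}}\Big)\le2D_n\bar L.\tag{A.3}$$

*Conclusion.* By (2), $E\bar L=EL_1<\infty$, so $\bar L=O_p(1)$. Thus $n^{1/2}(\hat\rho^S_{k,l}-\bar c)$ is $o_p(1)$ in case (a) and $O_p(1)$ in case (b). The $c_i$ are i.i.d. and bounded, so $n^{1/2}(\bar c-\rho_{k,l})\to N(0,\delta^2_{k,l})$ in distribution. Both assertions follow. □

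*Remark 1.* The derivation of (A.1) does not use (2), and the error in the $i$-th cosine is at most $2\min(1,D_nL_i)$. Since $D_n\to0$ in probability and $E\min(1,\epsilon L_1)\to0$ as $\epsilon\downarrow0$, the estimate is consistent under (A1)-(A4) alone.

*Remark 2.* If the errors are independent of the curves, Theorem 1 remains true when the first part of (A4) is weakened to $n\log N/(Nh)\to0$. In that case $E\|Z_{i,k}\|=o(n^{-1/2})$ uniformly, and $\|\hat X_{i,k}-X_{i,k}\|\le\|Z_{i,k}\|+D_n'$. Here $D_n'=\max_{i,k}\|B_{i,k}\|$ in case (a), and

$$D_n'=2\max_{i,k}\|B_{i,k}\|+\max_k\Big(n^{-1}\sum_i\|Z_{i,k}\|+\|\bar X_k\|\Big)$$

in case (b). So $D'_n$ has the orders in (A.1). The remaining terms in the middle of (A.3) are negligible, because $E(\|Z_{i,k}\|/R_{i,k})=E\|Z_{i,k}\|\,E(1/R_k)=o(n^{-1/2})$.

### A.3. Proof of Theorem 2.

*The model.* Let $w=I_{[0,1]}$, $\phi(t)=\sqrt2\cos2\pi t$ and $\psi(t)=\sqrt2\sin2\pi t$. Let $R$ have the prescribed distribution, and let $U$ be independent of $R$ and uniform on $\{\pm\phi,\pm\psi\}$. Set $X_1=RU$. By a further independent choice, set

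$$X_2=U,\quad 2\psi,\quad\text{or}\quad-\psi\qquad\text{with probabilities}\quad\tfrac12,\ \tfrac16,\ \tfrac13.$$

Then $EX_1=EX_2=0$, $R_1=R$ and $R_2\ge1$. Moreover $E\{u(X_2)\mid X_1\}=U/2-\psi/6$, so $\rho_{1,2}=1/2$. Let $f_k=\mu_k+X_k$, with $\mu_1=\mu_2=0$ in part (a) and $\mu_1=\mu_2=-\psi$ in part (b).

All curves are observed at $N$ equidistant points $t_j$ of $[-1,2]$, with i.i.d. standard normal errors independent of the curves. We use the local linear smoother of DM, with kernel $K(v)=\frac{15}{16}(1-v^2)^2I_{[-1,1]}(v)$. The curves are trigonometric polynomials of degree one with bounded coefficients, so the smoothness, design and error conditions of DM hold.

We will take $N\ge n^3$ and $h\ge n^{-1/2}$, with $n^{1/2}h^2\to0$. Then $n\le N^{1/3}$ and $h\ge N^{-1/6}$. This gives (A4) and the other rate conditions of DM (with their $s=7$, $\eta=1$), since

$$n(\log N/N)^{4/5}\to0,\qquad Nh^2\to\infty,\qquad (Nh/\log N)^{1/2}N^{-1/3}\to\infty.$$

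*A reduction.* Write $\hat U_i=u(\hat X_{i,1})$. Since $R_2\ge1$, (A.1) and (A.2) show that

$$\hat\rho^S_{1,2}=n^{-1}\sum_i\langle\hat U_i,u(X_{i,2})\rangle+O_p(n^{-1/2}).$$

Given all curves and errors of the first component, the summands are independent and bounded by 1, with means $\langle\hat U_i,U_i/2-\psi/6\rangle$. Chebyshev's inequality yields

$$\hat\rho^S_{1,2}-\tfrac12=-\tfrac12S_n-\tfrac16T_n+O_p(n^{-1/2}),\tag{A.4}$$

where $S_n=n^{-1}\sum_i(1-\langle\hat U_i,U_i\rangle)\ge0$ and $T_n=n^{-1}\sum_i\langle\hat U_i,\psi\rangle$.

*Part (a).* Take $N=n^3$ and $h=n^{-1/2}$. For each $n$, both $S_n$ and $T_n$ are averages of bounded i.i.d. variables, so each is within $O_p(n^{-1/2})$ of its mean. Reversing the signs of $U_i$ and of the errors reverses $\hat U_i$, whence $ET_n=0$.

Given $(R_i,U_i)$, we have $\langle\hat X_{i,1},U_i\rangle=\sum_jq_jY_{i1j}$ with $q_j=\langle W_{i1j},U_i\rangle$. This variable is normal with standard deviation $|q|=(\sum_jq_j^2)^{1/2}$. By the Cauchy-Schwarz inequality its mean is at most $R_i(2N)^{1/2}|q|$. If $R_i\le(2N)^{-1/2}$, it is therefore nonpositive with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. On that event $1-\langle\hat U_i,U_i\rangle\ge1$. Consequently

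$$n^{1/2}ES_n\ge n^{1/2}\Phi(-1)(2n^3)^{-1/8}\to\infty,$$

and (A.4) proves the claim.

*Part (b).* Let $g_n=E\{1/(R+n^{-1/4})\}$. Then $g_n\le n^{1/4}$, and $g_n\to\infty$ by monotone convergence. Take $h^2=(ng_n)^{-1/2}$, which meets the requirements above.

Convolution with $K(\cdot/h)/h$ multiplies both $\phi$ and $\psi$ by $\lambda=\int K(v)\cos(2\pi hv)dv$. For large $n$ we have $h<1$ and $0<\lambda<1$, and $\beta=(1-\lambda)/\lambda$ is of exact order $h^2$. Fix such an $n$ and let $N\to\infty$. The noise term of the smoother vanishes in mean square. Its signal term converges uniformly on $[0,1]$ to the convolution, by convergence of Riemann sums. Hence, in probability,

$$\hat X_{i,1}\to\lambda(X_{i,1}+d),$$

where $d=\beta\psi$ for known means and $d=-\bar X_1$ for estimated means.

Write $d=a\phi+b\psi$, let $J=\{i:U_i=\pm\phi\}$, and define

$$\ell_i=\frac{b}{R_i+\|d\|}\quad(i\in J),\qquad \ell_i=\frac{R_i\langle U_i,\psi\rangle}{(R_i^2+a^2)^{1/2}}\quad(i\notin J).$$

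Suppose $b>0$. Then $\langle u(X_{i,1}+d),\psi\rangle\ge\ell_i$. For $i\in J$ this is the triangle inequality, and for $i\notin J$ it holds because $s\mapsto\langle u(a\phi+s\psi),\psi\rangle$ is nondecreasing. Moreover, $u$ is continuous at $X_{i,1}+d$ unless that vector is zero. In that case $\ell_i=-1$, and $\langle\hat U_i,\psi\rangle\ge\ell_i$ trivially. We can therefore choose $N=N(n)\ge n^3$ so large that, for both estimators,

$$P\Big(b>0,\ T_n<n^{-1}\sum_i\ell_i-n^{-1}\Big)\le n^{-1}.$$

Condition on all $R_i$, on $J$, and on the $U_i$ with $i\in J$. This fixes $a$, while the remaining signs are independent and symmetric. So $n^{-1}\sum_{i\notin J}\ell_i=O_p(n^{-1/2})$. Next, $P(\|d\|\le n^{-1/4})\to1$, and $n^{-1}\sum_{i\in J}(R_i+n^{-1/4})^{-1}$ has mean $g_n/2$ and variance at most $n^{-1/2}$. Thus, on $\{b>0\}$ and outside an event of vanishing probability,

$$n^{1/2}T_n\ge n^{1/2}b\,g_n/4-O_p(1).$$

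For known means, $b=\beta>0$ and $n^{1/2}bg_n$ is of exact order $g_n^{1/2}\to\infty$. For estimated means, $n^{1/2}b\to N(0,ER^2/2)$ in distribution, so $P(n^{1/2}bg_n\ge g_n^{1/2})\to1/2$. In both cases (A.4) and $S_n\ge0$ give

$$\liminf_nP\{n^{1/2}(\hat\rho^S_{1,2}-\rho_{1,2})<-M\}\ge1/2\quad\text{for every }M.\qquad□$$

### A.4. Proof of Theorem 3.

Let $d_{i,k}=\hat X_{i,k}-X_{i,k}$. The partial gradients of $c$ at $(X_{i,k},X_{i,l})$ are $G_{i,k}$ and $G_{i,l}$, the copies of $G_k$ and $G_l$ for subject $i$. Write

$$c(\hat X_{i,k},\hat X_{i,l})=c_i+\langle G_{i,k},d_{i,k}\rangle+\langle G_{i,l},d_{i,l}\rangle+r_i,$$

and put $\tau_i=\|d_{i,k}\|/R_{i,k}+\|d_{i,l}\|/R_{i,l}\le D_nL_i$. By (A.2) and the bound on the gradients, $|r_i|\le3\tau_i$.

The function $c$ is invariant under positive rescaling of either argument, and it has bounded second derivatives where both norms are at least $1/2$. Taylor's formula at $(u(X_{i,k}),u(X_{i,l}))$ therefore bounds $|r_i|$ by a constant times $\tau_i^2$ when $\tau_i\le1/2$. Combining the two bounds, for an absolute constant $C$,

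$$n^{-1}\sum_i|r_i|\le CD_n\,n^{-1}\sum_iL_i\min(1,D_nL_i).$$

The last average is $o_p(1)$. Indeed, $P(D_n\le\epsilon)\to1$ for each $\epsilon>0$, and $E\{L_1\min(1,\epsilon L_1)\}\to0$ as $\epsilon\downarrow0$ by (2) and dominated convergence. By (A.1), the remainders contribute $o_p(n^{-1/2})$.

Section A.2 shows that $\|d_{i,k}+\bar X_k\|\le2\Delta_n$. The law of large numbers in $L^2(dw)$ gives $n^{-1}\sum_iG_{i,k}\to\gamma_k$. Since $\Delta_n\bar L=o_p(n^{-1/2})$ and $\|\bar X_k\|=O_p(n^{-1/2})$, and likewise for $l$, we conclude that

$$\hat\rho^S_{k,l}=\frac1n\sum_{i=1}^n\{c_i-\langle\gamma_k,X_{i,k}\rangle-\langle\gamma_l,X_{i,l}\rangle\}+o_p(n^{-1/2}).$$

The summands are i.i.d. with mean $\rho_{k,l}$ and finite variance, so the central limit theorem applies. □
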